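# Exact Clustering without Subspace Preservation: Regularized Multi-view Joint Representation on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Multi-view Subspace Classification (MSCla) and Clustering (MSClu) by joint sparse representation rest on subspace preservation, which forbids every connection between classes. We show that exact recovery does not need it. We consider a fixed number of centered Gaussian classes and views, with well-conditioned covariances, unit energy per view, and sample sizes proportional to the dimension. This includes noisy subspaces at any fixed positive noise level and sampling density, with arbitrary Gaussian dependence between views. *First*, we determine the limiting law of the regularized joint sparse representation. Every sample puts a positive fraction of its weight on wrong classes. *Second*, we prove that the similarity matrix is nevertheless asymptotically block-constant. *Third*, we prove that eigenvalue-weighted spectral clustering recovers every label with high probability, for all but finitely many values of the scaled regularization parameter in any bounded range. The only separation required is that the class covariances differ by a fixed relative amount, modulo sign changes of whole views. The similarity matrix cannot detect such sign changes. Recovery holds even when each view alone carries no information about the labels.

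## 1 Introduction

Data from several classes often lie near a union of subspaces. Sparse representation exploits this by writing each sample as a combination of the others, and it underlies standard methods for classification [Wright et al., 2009] and clustering [Elhamifar and Vidal, 2013]. When a sample has several views, the representations are coupled by a row-sparse penalty [Shekhar et al., 2014; Wang et al., 2023].

The basic theoretical question is when these methods return the correct labels. It is usually approached through a different question, namely when a sample uses only members of its own class.

### 1.1 Single-view Recovery

For random points on fixed subspaces, sparse subspace clustering (SSC) is subspace-preserving when the normalized affinities are small [Soltanolkotabi and Candès, 2012; Soltanolkotabi et al., 2014; Wang and Xu, 2016]. At fixed sampling density, these results need affinities that vanish as the sample size grows. The resulting graph can also split a class [Nasihatkon and Hartley, 2011], which [Wang et al., 2016] repair by a merging step.

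[Li and Gu, 2021] argue that subspace preservation is too demanding. They bound the clustering error directly, for a graph of thresholded inner products.

### 1.2 Multi-view Recovery

[Wang, 2024] characterizes subspace preservation for the equality-constrained multi-view model. [Wang et al., 2025] give sufficient conditions for the Regularized Multi-view Joint Sparse Representation (RMJSR) model

$$\min_{\mathbf C\in\mathbb R^{N\times V}}\ \|\mathbf C\|_{1,2}+\frac\gamma2\sum_{v=1}^V\|x^v-X^v\mathbf C(:,v)\|^2. \tag{1}$$

Here $x^v$ and $X^v$ are the test sample and the dictionary in view $v$, and $\|\mathbf C\|_{1,2}$ is the sum of the row norms.

The reasons for using (1) are noise, insufficient sampling and correlation between views. The existing conditions, however, concern samples lying exactly in their subspaces. Moreover, for unit-norm data, the universal recovery condition of [Wang et al., 2025] fails once two classes share a subspace in one view.

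### 1.3 Paper Contributions

We analyze (1) in the high-dimensional Gaussian model of Section 2.2.

1. *A description of the representation.* We find its limiting law and the block structure of the similarity matrix, with no incoherence assumption (Theorems 1 and 2).
2. *A criterion for which classes are separated.* For generic regularization, the blocks distinguish all classes whose joint covariances stay apart modulo view signs (Theorem 3). The sign exception cannot be removed (Proposition 1).
3. *Guarantees for the labels.* Under this condition, a spectral method clusters exactly and a calibrated classifier has vanishing error. For homogeneous classes we also cover normalized spectral clustering and, with balanced classes and small $\gamma/\sqrt d$, the usual residual classifier (Theorems 4 and 5).

## 2 Preliminaries

### 2.1 Notations

The numbers $K$ of classes and $V$ of views are fixed, and a size parameter $d$ tends to infinity. Sample $j$ has label $\ell(j)$. Class $k$ has index set $\mathcal I_k$ and size $n_k$, and $N=\sum_kn_k$.

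We stack the views as $x=(x^1,\dots,x^V)\in\mathbb R^m$ and let $\Pi_v$ be the coordinate projection onto view $v$. For $c\in\mathbb R^V$, put

$$D_c=\sum_vc_v\Pi_v,\qquad x*u=(\langle x^v,u^v\rangle)_{v\le V}.$$

Unmarked norms are Euclidean or operator norms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-p})$ for every $p$. We write $\xi\approx\xi'$ if $\|\xi-\xi'\|\le\varepsilon$ w.o.p. for every fixed $\varepsilon>0$. A *test function* is a locally Lipschitz $f$ with $f(0)=O(1)$ and $\|\nabla f(z)\|=O(1+\|z\|)$.

### 2.2 Multi-view Model

**(A1)** The samples $x_j\sim\mathcal N(0,\Sigma_{\ell(j)}/d)$ are independent. For a constant $L$ and all $k,v$,

$$L^{-1}I\preceq\Sigma_k\preceq LI,\qquad \operatorname{tr}(\Pi_v\Sigma_k)=d,\qquad L^{-1}\le n_k/d\le L.$$

**(A2)** The ratios $n_k/d$ converge to limits $\rho_k$. The trace of every fixed product of the matrices $\Sigma_k$ and $\Pi_v$, divided by $d$, converges.

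Under (A1), each view has unit expected squared norm and dimension of order $d$. The covariances need not commute or be block diagonal. Every sequence of models satisfying (A1) has a subsequence satisfying (A2).

We set $\gamma=\sqrt d/\lambda$ with $\lambda>0$ fixed, which is the scale used for noisy SSC by [Soltanolkotabi et al., 2014]. With $y=\sqrt d\,x$ and $c_j=\sqrt d\,\mathbf C(j,:)^T$, model (1) becomes

$$\min_{c_1,\dots,c_N}\ \frac12\Big\|y-\sum_jD_{c_j}x_j\Big\|^2+\lambda\sum_j\|c_j\|. \tag{2}$$

For clustering, each $y_i=\sqrt d\,x_i$ is represented by the other samples. Let $W_{ij}=\|c_j\|$ in that representation, and let $W_{ii}=0$. Up to a scalar, $Z=(W+W^T)/2$ is the similarity matrix of [Wang et al., 2025]. Our positive results hold for any choice of minimizers.

We ask three questions.

**Q1.** How does an individual sample distribute its weight among the classes?

**Q2.** What structure holds for all samples at once, and which classes does it distinguish?

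**Q3.** Does that structure give the correct labels?

## 3 Main Results

The proofs for this section are in the supplementary material at the end of the paper.

### 3.1 Necessary Concepts

**Definition 1. (Multi-view Distinctness Condition, MDC)** The MDC holds if there is a constant $\Delta>0$ such that

$$\|\Sigma_l-D_s\Sigma_kD_s\|_F^2\ge\Delta d\qquad\text{for all }k\ne l\text{ and }s\in\{\pm1\}^V.$$

The constant $\Delta$ may be arbitrarily small.

**Definition 2. (View Trace)** For an $m\times m$ matrix $A$ and $V\times V$ matrices $b=(b_1,\dots,b_K)$, set

$$\mathcal T_l(A)_{vv'}=\frac1d\operatorname{tr}(\Pi_vA\Pi_{v'}\Sigma_l),\qquad \Sigma[b]=\sum_{l,v,v'}(b_l)_{vv'}\Pi_v\Sigma_l\Pi_{v'}.$$

Let $T_{kl}=\lim\mathcal T_l(\Sigma_k)$, so that $T_{kl}=T_{lk}\succ0$. The classes are *homogeneous* if $T_{kk}$ does not depend on $k$.

**Definition 3. (State Equations)** For a $V\times V$ matrix $\kappa\succ0$, let

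$$\eta(z;\kappa)=\arg\min_c\ \lambda\|c\|+\tfrac12c^T\kappa c-z^Tc.$$

Fix a test class $k$. A *state* is a tuple $\theta=(\tau_l,\kappa_l)_{l\le K}$ of positive definite $V\times V$ matrices. With $z_l\sim\mathcal N(0,\tau_l)$, define

$$a_l=\rho_l\,\mathbb E\,\eta(z_l;\kappa_l)\eta(z_l;\kappa_l)^T,\qquad b_l=\rho_l\,\mathbb E\,\nabla_z\eta(z_l;\kappa_l), \tag{3}$$

$$M=(I+\Sigma[b])^{-1},\qquad S=M(\Sigma_k+\Sigma[a])M. \tag{4}$$

The state equations are $\theta=\mathcal F_\lambda(\theta)$, where $\mathcal F_\lambda(\theta)=\lim_{d\to\infty}(\mathcal T_l(S),\mathcal T_l(M))_{l\le K}$.

**Lemma 1.** *Assume (A1) and (A2). For each $k$, there is exactly one continuous path of solutions $\theta_k(\lambda)=(\tau_{kl},\kappa_{kl})_l$ on $(0,\infty)$ that stays in a compact set of states as $\lambda\to\infty$. This path is real analytic.*

We write $\eta_{kl}=\eta(\cdot\,;\kappa_{kl})$ and define the *block weights*

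$$B_{kl}(\lambda)=\mathbb E\|\eta_{kl}(z)\|,\qquad z\sim\mathcal N(0,\tau_{kl}).$$

### 3.2 Individual Theoretical Guarantee

**Theorem 1.** *Assume (A1) and (A2), and fix any $\lambda>0$. For an independent test sample from class $k$, every class $l$ and every test function $f$, the solution of (2) satisfies*

$$\frac1{n_l}\sum_{j\in\mathcal I_l}f(c_j)\approx\mathbb Ef(\eta_{kl}(z)),\qquad z\sim\mathcal N(0,\tau_{kl}).$$

**Remark 1.** Every $B_{kl}$ is positive. For $K\ge2$, the fraction of weight on wrong classes, called the MSP error in [Wang et al., 2025], therefore tends to $1-\rho_kB_{kk}/\sum_l\rho_lB_{kl}>0$. Subspace preservation fails throughout our model.

**Geometric Interpretation.** Remove one training sample and let $z$ collect its $V$ correlations with the residual. The sample is used when $z$ leaves the ball of radius $\lambda$. Subspace preservation asks that this never happen for a wrong class. Here it happens for every class, but the law of $z$ depends on the class. The off-diagonal entries of $\tau_{kl}$ record the dependence between views.

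### 3.3 Universal Theoretical Guarantee

The next guarantee holds for all $N$ samples simultaneously.

**Theorem 2.** *Assume (A1) and (A2), fix any $\lambda>0$, and put $\Xi_{ij}=W_{ij}-B_{\ell(i)\ell(j)}$. There is a constant $C$ such that, for every $\varepsilon>0$, the following hold w.o.p.*

*(a) $\|\Xi\|\le\varepsilon N$.*

*(b) Every row and every column of $\Xi$ has norm at most $C\sqrt N$, and its sum over each class has absolute value at most $\varepsilon N$.*

It remains to show that different classes have different blocks. Define the *contrast*

$$\Gamma_{kl}=B_{kk}+B_{ll}-B_{kl}-B_{lk}.$$

**Theorem 3.** *Assume (A1), (A2) and the MDC.*

*(a) For $k\ne l$, we have $\Gamma_{kl}(\lambda)>0$ for all sufficiently large $\lambda$.*

*(b) For homogeneous classes, $B/B_{11}$ converges as $\lambda\to\infty$ to a positive definite matrix $G$ with unit diagonal.*

*(c) Let $\mathcal E$ be the set of $\lambda$ at which some $\Gamma_{kl}$ with $k\ne l$ vanishes. For homogeneous classes, include also the zeros of $\det(B+B^T)$. Then $\mathcal E\cap[\lambda_0,\infty)$ is finite for every $\lambda_0>0$.*

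Thus only finitely many values of $\gamma/\sqrt d$ in any bounded range are exceptional. The signs in the MDC are unavoidable.

**Proposition 1.** *Suppose that $\Sigma_l=D_s\Sigma_kD_s$ for some $k\ne l$ and $s\in\{\pm1\}^V$, and that minimum-norm solutions are used. Then the law of $Z$ does not depend on how $\mathcal I_k\cup\mathcal I_l$ is divided between the two classes.*

### 3.4 Discussion and Comparison with Other Works

| Work | Method | Views | Separation | Conclusion |
|---|---|---|---|---|
| [Soltanolkotabi and Candès, 2012; Wang and Xu, 2016] | SSC | one | vanishing affinity | subspace preservation |
| [Wang et al., 2016] | SSC and merging | one | vanishing affinity | exact clustering |
| [Li and Gu, 2021] | thresholding, two classes | one | affinity may tend to 1 | vanishing error rate |
| [Wang et al., 2022] | $K$-subspaces | one | affinity at most 1/2 | exact clustering |
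| [Wang, 2024; Wang et al., 2025] | joint representation | several | deterministic conditions | subspace preservation |
| This paper | joint representation | several, dependent | MDC, under (A1) | exact clustering |

**Comparison to [Wang et al., 2025].** Their conditions apply to noiseless data of any size, so our asymptotic results do not imply theirs. We keep their program and similarity matrix, and obtain the labels in a regime where subspace preservation is false.

**Comparison to kernel methods.** Gaussian classes can also be separated by explicit functions of pairs of samples, sometimes at smaller separation [Couillet and Benaych-Georges, 2016; Li and Gu, 2021]. Our subject is the joint representation itself, in which each weight depends on the whole data set through a nonsmooth program.

**Origin of the tools.** Equations of the type (3)–(4) are known for the Lasso [Bayati and Montanari, 2012] and for supervised learning on Gaussian mixtures [Loureiro et al., 2021; Akhtiamov et al., 2024]. We derive ours by the leave-one-out method, as in [El Karoui, 2018]. We combine it with concentration of divergences, as in [Bellec and Zhang, 2021], and with the Gaussian projection phenomenon of [Diaconis and Freedman, 1984]. The sign argument in Theorem 3 is related to the spectral criterion for balanced signed graphs [Acharya, 1980]. The additional steps here are the simultaneous control of $N$ dependent programs, the nondegeneracy of the state equations at every $\lambda$, and the identification of classes from $B$.

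## 4 Application to Multi-view Subspace Classification and Clustering

The *profile* of a sample is the vector $(n_l^{-1}\sum_{j\in\mathcal I_l}\|c_j\|)_{l\le K}$. The *profile rule* averages the leave-one-out profiles of the training samples within each class, and assigns a test sample to the nearest average. The *residual rule* of [Wang et al., 2025] chooses the class $l$ that minimizes

$$r_l=\frac1{\sqrt d}\sum_v\Big\|y^v-\sum_{j\in\mathcal I_l}c_{jv}x_j^v\Big\|.$$

**Theorem 4.** *Assume (A1), (A2) and the MDC, and draw an independent test sample from any class.*

*(a) For every fixed $\lambda\notin\mathcal E$, the profile rule is correct w.o.p.*

*(b) If the classes are homogeneous and the $\rho_k$ are equal, the residual rule is correct w.o.p. for every sufficiently large fixed $\lambda$.*

For clustering, let $(\mu_s,e_s)_{s\le K}$ be orthonormal eigenpairs of $Z$ with the $K$ largest values of $|\mu_s|$. By *$K$-means* we mean any constant-factor approximation followed by assignment to the nearest center.

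**Theorem 5.** *Assume (A1), (A2) and the MDC, and fix $\lambda\notin\mathcal E$.*

*(a) W.o.p., $K$-means on the points $(\mu_s^2e_s(i))_{s\le K}$, $i\le N$, returns exactly the true partition.*

*(b) For homogeneous classes, the same holds for the unweighted eigenvectors of $\operatorname{diag}(Z\mathbf 1)^{-1/2}Z\operatorname{diag}(Z\mathbf 1)^{-1/2}$ belonging to its $K$ eigenvalues of largest modulus. For sufficiently large $\lambda$, these are w.o.p. its $K$ largest eigenvalues.*

A random choice of $\lambda$ removes both (A2) and the exceptional set.

**Corollary 1.** *Draw $\lambda$ independently of the data from a fixed atomless distribution on $(0,\infty)$. The failure probability of the method in Theorem 5(a) tends to zero as $d\to\infty$, uniformly over all models satisfying (A1) and the MDC with given $K,V,L,\Delta$.*

These results are proved in Section F.

## 5 Examples

### 5.1 Noisy, Undersampled and Overlapping Subspaces

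Let $U_k^v\in\mathbb R^{m_v\times d_v}$ have orthonormal columns, with $m_v$ and $d_v$ proportional to $d$. Generate class $k$ by

$$x^v=(1+\sigma^2)^{-1/2}\big(U_k^vg^v/\sqrt{d_v}+\sigma h^v/\sqrt{m_v}\big).$$

The $h^v$ are independent standard Gaussian noise vectors. The standard Gaussian coefficient vectors $g^v$ have any jointly Gaussian law, common to all classes.

Assumption (A1) holds for every fixed $\sigma>0$ and every fixed positive sampling density, including $n_k<d_v$. Under (A2) the classes are homogeneous. The MDC holds if, for each pair $k\ne l$, the squared affinity $\|U_k^{vT}U_l^v\|_F^2/d_v$ stays bounded away from one in *some* view. Two classes may therefore coincide in all views but one, and share 99% of their dimensions in that view.

### 5.2 Classes That No Single View Reveals

Let $V=2$, fix $0<r<1$, and take

$$\Sigma_k=\begin{pmatrix}I_d&rO_k\\ rO_k^T&I_d\end{pmatrix},$$

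where the $O_k$ are orthogonal and $|\operatorname{tr}O_k^TO_l|/d$ stays bounded away from one for $k\ne l$.

Each view has the same law in every class. By Theorem 2 with $V=K=1$, the average of the two single-view similarity matrices is within $o(N)$ of a constant matrix. Yet (A1) and the MDC hold, so the joint model recovers every label for generic $\lambda$. The coupling in $\|\cdot\|_{1,2}$ thus provably uses the correlation between views.

## 6 Conclusions

For high-dimensional Gaussian classes that are separated modulo view signs, regularized joint representation gives exact clustering at generic regularization, although its representations are not subspace-preserving.

The analysis does not cover singular covariances, ambient dimensions much larger than the sample size, or vanishing separation. It gives no explicit bound on the required $d$. We do not know whether $\mathcal E$ can be nonempty.

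## References

[Acharya, 1980] B. D. Acharya. Spectral criterion for cycle balance in networks. *J. Graph Theory*, 4, 1980.

[Akhtiamov et al., 2024] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

[Bayati and Montanari, 2012] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58, 2012.

[Bellec and Zhang, 2021] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021.

[Couillet and Benaych-Georges, 2016] R. Couillet and F. Benaych-Georges. Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*, 10, 2016.

[Diaconis and Freedman, 1984] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

[El Karoui, 2018] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 170, 2018.

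[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 35, 2013.

[Li and Gu, 2021] G. Li and Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. In *ICML*, 2021.

[Loureiro et al., 2021] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

[Nasihatkon and Hartley, 2011] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. In *CVPR*, 2011.

[Nualart, 2006] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

[Pisier, 1986] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[Shekhar et al., 2014] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE TPAMI*, 36, 2014.

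[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40, 2012.

[Soltanolkotabi et al., 2014] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Ann. Statist.*, 42, 2014.

[Wang, 2024] Yulong Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, 2024.

[Wang and Xu, 2016] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *JMLR*, 17, 2016.

[Wang et al., 2016] Yining Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, 2016.

[Wang et al., 2022] P. Wang, H. Liu, A. M.-C. So, and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. In *ICML*, 2022.

[Wang et al., 2023] Yulong Wang, K. I. Kou, H. Chen, Y. Y. Tang, and L. Li. Simultaneous robust matching pursuit for multi-view learning. *Pattern Recognition*, 134, 2023.

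[Wang et al., 2025] L. Wang, Yulong Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, 2025.

[Wright et al., 2009] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE TPAMI*, 31, 2009.

[Zolotarev, 1961] V. M. Zolotarev. Concerning a certain probability problem. *Theory Probab. Appl.*, 6, 1961.

## Supplementary Material

Constants $C$ do not depend on $d$, and a *bounded* matrix has operator norm $O(1)$. The estimates are proved for arbitrary class sizes with $n_l/d\to\rho_l$. They are therefore uniform over sample indices and over deletions of $O(d^{1/4})$ samples, and we may intersect polynomially many of them.

We repeatedly use the following consequence of the Cauchy–Schwarz and Markov inequalities. If $\xi\approx0$ and $\mathbb E\xi^2\le d^{O(1)}$, then any conditional expectation of $|\xi|$ is $\approx0$.

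### A Gaussian Estimates

For $x\sim\mathcal N(0,\Sigma_l/d)$, direct calculation gives

$$\mathbb E(x*u)(x*w)^T=\mathcal T_l(uw^T),\quad \mathbb E\,x*(AD_cx)=\mathcal T_l(A)c,\quad \sum_l\operatorname{tr}(b_l\mathcal T_l(A))=\frac1d\operatorname{tr}(\Sigma[b]A). \tag{5}$$

If every $b_l\succeq0$, then $\Sigma[b]\succeq0$, since it is a sum of matrices $D_c\Sigma_lD_c$. For $A\succeq0$, we have $c^T\mathcal T_l(A)c=d^{-1}\operatorname{tr}(AD_c\Sigma_lD_c)$, so

$$\frac1{Ld}\operatorname{diag}(\operatorname{tr}\Pi_vA)_v\preceq\mathcal T_l(A)\preceq\frac Ld\operatorname{diag}(\operatorname{tr}\Pi_vA)_v. \tag{6}$$

We cite two dimension-free inequalities for a standard Gaussian vector $g$ and $2\le p<\infty$. For a locally Lipschitz function $f$ and a Lipschitz vector field $\phi$,

$$\mathbb E|f(g)-\mathbb Ef(g)|^p\le C_p\,\mathbb E\|\nabla f(g)\|^p, \tag{7}$$

$$\mathbb E|\langle g,\phi(g)\rangle-\operatorname{div}\phi(g)|^p\le C_p\,\mathbb E\big(\|\phi(g)\|^p+\|\nabla\phi(g)\|_F^p\big). \tag{8}$$

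The first is the Gaussian Poincaré inequality [Pisier, 1986], with $C_2=1$. The second is Meyer's inequality [Nualart, 2006, Proposition 1.5.4].

In the next two lemmas, $y\sim\mathcal N(0,\Sigma_k)$ and $x\sim\mathcal N(0,\Sigma_l/d)$ are independent. The maps $u,w:\mathbb R^m\to\mathbb R^m$ are odd and $O(1)$-Lipschitz, and the estimates are uniform over such maps. Put $J=\mathbb E\nabla u(y)$. Stein's identity gives $\mathbb E\,u(y)y^T=J\Sigma_k$.

**Lemma 2.** *For a bounded deterministic matrix $R$,*

$$\sup_{\|c\|\le\log^2d}\big\|x*R\big(u(y-D_cx)-u(y)\big)+\mathcal T_l(RJ)c\big\|\approx0.$$

*Proof.* Fix $c$ and a coordinate $v$. Put $y'=y-D_cx$ and $A=D_c\Sigma_l\Pi_vR$. Each error below is $O(d^{-1/2}\log^Cd)$ in every $L^p$.

Write $x=\Sigma_l^{1/2}g/\sqrt d$. Conditionally on $y$, apply (8) to $\phi(g)=d^{-1/2}\Sigma_l^{1/2}\Pi_vR(u(y')-u(y))$. This replaces $x^T\Pi_vR(u(y')-u(y))$ by $-d^{-1}\operatorname{tr}(A\nabla u(y'))$.

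The vector $y'$ is Gaussian with covariance $\Sigma'=\Sigma_k+D_c\Sigma_lD_c/d$. Apply (8) to $\phi(g)=\Sigma'^{-1/2}Au(\Sigma'^{1/2}g)$. This replaces $d^{-1}\operatorname{tr}(A\nabla u(y'))$ by $d^{-1}\langle\Sigma'^{-1}y',Au(y')\rangle$.

By the Lipschitz bound, we may replace $(y',\Sigma')$ by $(y,\Sigma_k)$ in the last expression. By (7), we may then replace it by its mean, $d^{-1}\operatorname{tr}(AJ)=(\mathcal T_l(RJ)c)_v$.

Finally, the expression in the lemma is $O(1+\|x\|^2)$-Lipschitz in $c$. A union bound over a $1/d$-net completes the proof. ∎

**Lemma 3.** *We have $\mathcal T_l(u(y)w(y)^T)\approx\mathcal T_l(\mathbb Euw^T)$. For a test function $f$,*

$$\mathbb E_yf(x*u(y),x*w(y))\approx\mathbb Ef(z,z'),$$

*where $(z,z')$ is centered Gaussian with covariance blocks $\mathcal T_l(\mathbb Euu^T)$, $\mathcal T_l(\mathbb Euw^T)$ and $\mathcal T_l(\mathbb Eww^T)$.*

*Proof.* The entries of $\mathcal T_l(uw^T)$ have gradients of norm $O(\|y\|/d)$, so (7) gives the first claim.

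By oddness and (7), $u(y)$ and $w(y)$ are centered with bounded covariance matrices. Hence $H(x)=\mathbb E_yf(x*u,x*w)$ satisfies $\|\nabla H(x)\|\le C(1+\|x\|)$. The covariance of $x$ has norm $O(1/d)$, so (7) gives $H(x)\approx\mathbb EH$.

Given $y$, the pair $(x*u,x*w)$ is Gaussian with the covariance in (5). The first claim and the continuity of the matrix square root now identify $\mathbb EH$ up to $o(1)$. ∎

### B The State Equations

Let $\mathcal K_\beta$ be the convex compact set of states whose matrices all have eigenvalues in $[1/\beta,\beta]$.

**Lemma 4.** *The map $(\lambda,\theta)\mapsto\mathcal F_\lambda(\theta)$ is real analytic. The limit defining it is locally uniform, also for derivatives. For each $\beta$ there is $\alpha>0$ such that, uniformly on $\mathcal K_\beta$ as $\lambda\to\infty$,*

$$\mathcal F_\lambda(\theta)=(T_{kl},I)_l+O(e^{-\alpha\lambda^2}),\qquad \|\partial_\theta\mathcal F_\lambda\|=O(e^{-\alpha\lambda^2}).$$

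*Proof.* We have $\eta=0$ when $\|z\|\le\lambda$. Otherwise $\eta=ws$ with $w>0$ and $\|s\|=1$, where

$$z=\lambda s+w\kappa s,\qquad \nabla_z\eta=\big(\kappa+\lambda(I-ss^T)/w\big)^{-1}\succ0. \tag{9}$$

The change of variables from $z$ to $(w,s)$ has Jacobian $w^{V-1}\det(\kappa+\lambda(I-ss^T)/w)$. This is a polynomial, because $I-ss^T$ has rank $V-1$.

Thus $\mathbb E\|\eta\|$, $\mathbb E\eta\eta^T$ and $\mathbb E\nabla\eta=\mathbb E[\eta z^T]\tau^{-1}$ are integrals over a fixed domain of a polynomial times a Gaussian density. On $\mathcal K_\beta$ we have $\|z\|\ge\lambda+w/\beta$. The real part of $z^T\tau^{-1}z$ therefore remains at least a constant times $(\lambda+w)^2$ under small complex perturbations of the parameters. The integrals are consequently analytic, and they and their derivatives are $O(e^{-\alpha\lambda^2})$.

For (4), take a bounded set of tuples $b\succeq0$ and a large constant $H$. The series $M=H^{-1}\sum_{n\ge0}(I-M^{-1}/H)^n$ converges on a complex neighborhood of this set, uniformly in $d$. By (A2), the view traces converge term by term. Their limits are therefore analytic in $(a,b)$, and the derivatives converge as well. At $a=b=0$ the value is $(T_{kl},I)_l$. ∎

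**Lemma 5.** *At every solution of the state equations, $I-\partial_\theta\mathcal F_\lambda$ is invertible.*

*Proof.* Suppose that $\partial_\theta\mathcal F_\lambda$ fixes $(\dot\tau_l,\dot\kappa_l)_l$. We show that this vector is zero.

Choose $P_l$ to minimize $\operatorname{tr}(b_lP\tau_lP^T)$ subject to $P\tau_l+\tau_lP^T=\dot\tau_l$. A minimizer exists, since the objective is a nonnegative quadratic on a nonempty affine set. Take $z_l\sim\mathcal N(0,\tau_l)$ and set

$$c_l(t)=\eta\big((I+tP_l)z_l;\ \kappa_l+t\dot\kappa_l\big).$$

This realizes a curve of states with the given tangent. Dots denote derivatives at $t=0$. The curve $c_l(t)$ is $O(\|z_l\|)$-Lipschitz and is differentiable at zero unless $\|z_l\|=\lambda$. We may therefore differentiate under expectations.

Monotonicity of the subdifferential of the norm gives $\dot c_l^T(P_lz_l-\dot\kappa_lc_l-\kappa_l\dot c_l)\ge0$. Differentiating Stein's identity $\rho_l\mathbb Ec_lz_l^T=b_l\tau_l$ along the curve gives $\rho_l\mathbb E\dot c_lz_l^T=(\dot b_l+b_lP_l)\tau_l$. Hence

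$$\rho_l\mathbb E\,\dot c_l^T(\kappa_l\dot c_l+\dot\kappa_lc_l)\le\tfrac12\operatorname{tr}(\dot b_l\dot\tau_l)+\operatorname{tr}(b_lP_l\tau_lP_l^T). \tag{10}$$

Take further independent vectors $y\sim\mathcal N(0,\Sigma_k)$ and $\xi_l\sim\mathcal N(0,\Sigma_l)$. Put

$$g(t)=\sum_l\sqrt{\rho_l}\,D_{c_l(t)}\xi_l,\qquad u(t)=M(t)(y+g(t)).$$

Then $u(t)$ has covariance $S(t)$, and

$$\dot u=M\dot g+\dot M(y+g),\qquad M^{-1}\dot u=\dot g-\Sigma[\dot b]u.$$

By assumption, the view traces of $M,S,\dot M,\dot S$ tend to $\kappa_l,\tau_l,\dot\kappa_l,\dot\tau_l$. So (5) gives

$$\frac1d\mathbb E\dot u^T\dot g\to\sum_l\rho_l\mathbb E\,\dot c_l^T(\kappa_l\dot c_l+\dot\kappa_lc_l),\qquad \frac1d\mathbb E\dot u^T\Sigma[\dot b]u\to\frac12\sum_l\operatorname{tr}(\dot b_l\dot\tau_l).$$

Expanding $d^{-1}\mathbb E\dot u^TM^{-1}\dot u$ and using (10), we obtain

$$\frac1d\mathbb E\|\dot u\|^2+\sum_l\operatorname{tr}\big(b_l\mathcal T_l(\mathbb E\dot u\dot u^T)\big)\le\sum_l\operatorname{tr}(b_lP_l\tau_lP_l^T)+o(1). \tag{11}$$

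For an independent class-$l$ sample $x$, regress $x*\dot u$ linearly on $x*u$. The regression matrices converge by (A2). Their limit $P_l'$ satisfies

$$P_l'\tau_l+\tau_lP_l'^T=\dot\tau_l,\qquad \lim\mathcal T_l(\mathbb E\dot u\dot u^T)\succeq P_l'\tau_lP_l'^T.$$

By the minimality of $P_l$, inequality (11) forces $d^{-1}\mathbb E\|\dot u\|^2\to0$. This gives $\dot\tau_l=0$. Also $\mathbb E\|\dot u\|^2\ge\mathbb E\|\dot My\|^2\ge\|\dot M\|_F^2/L$, which gives $\dot\kappa_l=0$. ∎

### C The Leave-One-Out Analysis

Let $u_X(y)=y-\sum_jD_{c_j}x_j$ be the residual of (2) for the dictionary $X$. It equals $\lambda$ times the oracle point of [Wang et al., 2025].

By duality, $u_X(y)$ is the projection of $y$ onto $\{u:\|x_j*u\|\le\lambda\text{ for all }j\}$. It is also the gradient of the optimal value $F_X(y)$. Thus $u_X$ is odd and 1-Lipschitz, and almost everywhere its Jacobian is symmetric with $0\preceq\nabla u_X\preceq I$. Partial minimization gives, for any set $Q$ of samples,

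$$u_X(y)=u_{X\setminus Q}\Big(y-\sum_{j\in Q}D_{c_j}x_j\Big). \tag{12}$$

For $y\sim\mathcal N(0,\Sigma_k)$ independent of $X$, define

$$\hat J=\mathbb E_y\nabla u_X,\qquad \hat S=\mathbb E_yu_Xu_X^T,\qquad \hat\theta=(\mathcal T_l(\hat S),\mathcal T_l(\hat J))_l.$$

**Lemma 6.** *For each $\lambda_0>0$ there is $\beta$ such that, w.o.p., $\hat\theta\in\mathcal K_\beta$ for all $\lambda\ge\lambda_0$.*

*Proof.* The following three facts hold w.o.p. in every view.

1. We have $d/2\le\|y^v\|^2\le2d$.
2. We have $\|X^v\|\le C$, and $\|h\|\le C(\|X^vh\|+\|h\|_1/\sqrt d)$ for all $h$.
3. Given $\varepsilon>0$, the vector $q=X^{vT}y^v$ satisfies $\|(|q|-t)_+\|\le\varepsilon\sqrt d$ for a suitable constant $t$.

Facts 1 and 3 follow from Gaussian concentration, since $q$ has independent Gaussian entries of bounded variance given $y$. For Fact 2, let $h$ be a unit vector. Then $X^vh$ is Gaussian, with covariance of trace one and norm at most $L/d$. The usual net argument bounds $\|X^v\|$ and gives $\|X^vh\|\ge\|h\|/4$ for all $\delta d$-sparse $h$, where $\delta>0$ is a small constant. Split a general $h$ into its $\lfloor\delta d\rfloor$ largest entries and a remainder, whose norm is $O(\|h\|_1/\sqrt d)$. This gives Fact 2.

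Now let $u=u_X(y)$ and $h=(c_{jv})_j$. Comparison with the zero solution gives $\lambda\sum_j\|c_j\|\le Vd$. Fact 2 then gives $\|h\|\le C\sqrt d$. Optimality gives $x_j*u=\lambda c_j/\|c_j\|$ whenever $c_j\ne0$, so by Cauchy–Schwarz,

$$\langle u^v,X^vh\rangle=\lambda\sum_{c_j\ne0}\frac{h_j^2}{\|c_j\|}\ge\frac{\lambda_0^2\|h\|_1^2}{Vd}.$$

If $\|u^v\|^2\le\alpha d$, then $\|h\|_1\le C\alpha^{1/4}d$, and hence

$$(\tfrac12-\sqrt{2\alpha})\,d\le\langle y^v,y^v-u^v\rangle=\langle q,h\rangle\le C(t\alpha^{1/4}+\varepsilon)\,d.$$

This is impossible if $\varepsilon$ and then $\alpha$ are chosen small. Therefore, w.o.p. over $X$, we have $\operatorname{tr}(\Pi_v\hat S)\ge\alpha d/2$ for all $\lambda\ge\lambda_0$. By (7),

$$\operatorname{tr}(\Pi_v\hat S)\le L\,\mathbb E_y\|\Pi_v\nabla u_X\|_F^2\le L\operatorname{tr}(\Pi_v\hat J)\le L^2d.$$

The claim follows from (6). ∎

In the next two lemmas, primes denote quantities for the dictionary $X\setminus\{j\}$.

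**Lemma 7.** *Let $j\in\mathcal I_l$, let $z_j=x_j*u'(y)$, and let $R$ be bounded and deterministic. Then $\|c_j\|\le\log^2d$ w.o.p., and*

$$c_j\approx\eta(z_j;\mathcal T_l(\hat J')),\qquad x_j*Ru_X(y)\approx x_j*Ru'(y)-\mathcal T_l(R\hat J')c_j.$$

*Moreover, $(\hat J-\hat J')/d$ and $(\hat S-\hat S')/d$ have nuclear norms $\approx0$.*

*Proof.* The vector $c_j$ minimizes the convex function $\lambda\|c\|+F'(y-D_cx_j)$. Apply Lemma 2 conditionally on the other samples. On the ball $\|c\|\le\log^2d$, the gradient of the smooth part is uniformly $\approx-z_j+\mathcal T_l(\hat J')c$.

W.o.p. we have $\|z_j\|\le\log d$ and $\mathcal T_l(\hat J')\succeq I/\beta$. The radial derivative is therefore positive on the boundary of the ball, so every minimizer lies inside it. The optimality condition and the $\beta$-Lipschitz property of $\eta$ give the first approximation. The second follows from (12) and Lemma 2.

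By (12), $\|u_X-u'\|^2/d\approx0$. The last claim follows by Cauchy–Schwarz from $\hat S=\mathbb E_yu_Xu_X^T$ and $\hat J=\mathbb E_y[u_Xy^T]\Sigma_k^{-1}$. ∎

**Lemma 8.** *For each fixed $\lambda>0$, we have $\hat\theta\approx\mathcal F_\lambda(\hat\theta)$.*

*Proof.* Compute $a,b,M,S$ from $\hat\theta$ by (3) and (4). For a bounded deterministic $R$, take $w=Ry$ and then $w=Ru_X(y)$ in the identity

$$\frac1d\mathbb E_y\langle w,y-u_X\rangle=\frac1d\sum_j\mathbb E_y\,c_j^T(x_j*w).$$

In each summand, substitute the approximations of Lemma 7. They also hold in conditional mean square, because $\|c_j\|\le\|y\|^2/(2\lambda)$ supplies polynomial moment bounds. Then apply Lemma 3 conditionally on $X\setminus\{j\}$, and remove the primes by the last claim of Lemma 7.

For jointly Gaussian $z,\zeta$, Stein's identity reads $\mathbb E\eta(z)^T\zeta=\operatorname{tr}(\mathbb E\nabla\eta\;\mathbb Ez\zeta^T)$. The cross-covariances in the two cases are $\mathcal T_l(\hat J\Sigma_kR^T)$ and $\mathcal T_l(\hat SR^T)$. Using (5), we obtain

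$$\frac1d\operatorname{tr}R^T\big(I-\hat J-\Sigma[b]\hat J\big)\Sigma_k\approx0,$$

$$\frac1d\operatorname{tr}R^T\big(\Sigma_k\hat J-\hat S-\Sigma[b]\hat S+\Sigma[a]\hat J\big)\approx0.$$

W.o.p. the pair $(a,b)$ lies in a fixed compact set of fixed dimension. By a finite net, these relations remain valid when $R$ is a bounded Lipschitz function of $(a,b)$.

Since $\Sigma_k^{-1}$ and $M$ are bounded, the first relation gives $d^{-1}\operatorname{tr}R^T(\hat J-M)\approx0$ for all such $R$. The second then gives $d^{-1}\operatorname{tr}R^T(\hat S-S)\approx0$. Taking view traces proves the lemma. ∎

**Proof of Lemma 1.** By Lemma 4, $\mathcal F_\lambda$ has at most one fixed point in $\mathcal K_\beta$ when $\lambda$ is large. By Lemma 5 and the analytic implicit function theorem, every continuous solution path is analytic, and two such paths that meet coincide. This proves uniqueness and analyticity.

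For existence, fix $\lambda_0$, take $\beta$ from Lemma 6, and take $\lambda_1$ large enough for the uniqueness just noted. The residual at parameter $\lambda$ equals $\lambda$ times the residual of $y/\lambda$ at parameter one. It is therefore $2\|y\|/\lambda_0$-Lipschitz in $\lambda\ge\lambda_0$. Hence $\hat\theta$ is $O(1)$-Lipschitz in $\lambda$.

Apply Lemma 8 on a finite grid. For every $\delta>0$, w.o.p. $\hat\theta$ is a path in $\mathcal K_\beta$ that solves the state equations within $\delta$ throughout $[\lambda_0,\lambda_1]$. By the Arzelà–Ascoli theorem, an exact solution path exists. By the same theorem and uniqueness, all such approximate paths are uniformly close to it when $\delta$ is small. Thus

$$\hat\theta\approx\theta_k(\lambda). \tag{13}$$

By (13), the paths for different intervals agree. Together they define the required path on $(0,\infty)$. ∎

### D Proofs of Theorems 1 and 2

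Let $j\in\mathcal I_l$, and let $Q$ be a set of $O(d^{1/4})$ samples containing $j$. By (12) and Lemma 7, w.o.p.

$$\|u_{X\setminus\{j\}}(y)-u_{X\setminus Q}(y)\|\le d^{1/3}.$$

This difference is independent of $x_j$, so its $*$-product with $x_j$ is $\approx0$. On $\mathcal K_\beta$, the map $\eta(z;\kappa)$ is $O(\|z\|)$-Lipschitz in $\kappa$. Lemma 7 and (13) therefore give, for every $\varepsilon>0$ and w.o.p.,

$$\|c_j-\eta_{kl}(z)\|\le\varepsilon(1+\|z\|),\qquad z=x_j*u_{X\setminus Q}(y). \tag{14}$$

We divide classes into *batches* of size between $d^{1/4}$ and $3d^{1/4}$. By Rosenthal's inequality, a batch average of conditionally independent, identically distributed variables with bounded moments of all orders is $\approx$ its conditional mean.

**Proof of Theorem 1.** Take a batch $Q\subset\mathcal I_l$, and condition on $y$ and $X\setminus Q$. The vectors $z$ in (14), for $j\in Q$, are independent Gaussians. Their covariance is $\approx\tau_{kl}$ by Lemma 3 and (13).

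Replacing $f(c_j)$ by $f(\eta_{kl}(z))$ costs at most $C\varepsilon(1+\|z\|)^2$, whose batch average is $O(\varepsilon)$ w.o.p. The claim thus holds for every batch, and hence for the class. ∎

**Proof of Theorem 2.** The statements about rows in (b) follow from Theorem 1 with $f(c)=\|c\|$ and $f(c)=\|c\|^2$.

For a column $j\in\mathcal I_l$, take a batch $Q\subset\mathcal I_k\setminus\{j\}$ and put $X'=X\setminus(Q\cup\{j\})$. For $i\in Q$, estimate (14) approximates $W_{ij}$ by $\|\eta_{kl}(x_j*u_{X'}(y_i))\|$. Given $X'$ and $x_j$, these variables are independent and identically distributed. Their moments are bounded by (7), on the event $\|x_j\|=O(1)$. By Lemma 3 and (13), their conditional mean is $\approx B_{kl}$. Averaging these variables and their squares over batches proves (b) for columns.

For (a), fix $i\ne i'$, take a batch $Q\subset\mathcal I_l\setminus\{i,i'\}$, and put $X'=X\setminus(Q\cup\{i,i'\})$. Let $u_i=u_{X'}(y_i)$ and $u_{i'}=u_{X'}(y_{i'})$. Given $X'$ and $y_{i'}$, each entry of $\mathcal T_l(u_iu_{i'}^T)$ is a centered, $O(\|y_{i'}\|/d)$-Lipschitz function of $y_i$. It is therefore $\approx0$.

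Given the samples outside $Q$, the pairs $(x_j*u_i,x_j*u_{i'})$, $j\in Q$, are thus independent Gaussians with covariance $\approx\operatorname{diag}(\tau_{\ell(i)l},\tau_{\ell(i')l})$. By (14), the batch average of $\Xi_{ij}\Xi_{i'j}$ is $\approx0$. The two terms $j=i,i'$ are $O(\log^4d)$ by Lemma 7.

Consequently, w.o.p. the off-diagonal entries of $\Xi\Xi^T$ are at most $\varepsilon N$ in absolute value, and its diagonal entries are $O(N)$. Hence $\|\Xi\|^2\le\varepsilon N^2+O(N)$, and $\varepsilon$ is arbitrary. ∎

### E Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** *Step 1: the weights for large $\lambda$.* Let $T\succ0$ have largest eigenvalue $\nu$ with multiplicity $r$. Put $\omega(T)=\prod(1-t/\nu)^{-1/2}$, where the product is over the remaining eigenvalues $t$. For $z\sim\mathcal N(0,T)$, [Zolotarev, 1961] gives

$$\mathbb P(\|z\|^2>x)\sim\omega(T)\,\mathbb P(\nu\chi_r^2>x)\qquad(x\to\infty).$$

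Integrating this tail gives

$$\Phi_\lambda(T):=\mathbb E(\|z\|-\lambda)_+\sim\omega(T)\,\varphi_{\nu,r}(\lambda),\qquad \varphi_{\nu,r}(\lambda)=C_{\nu,r}\lambda^{r-3}e^{-\lambda^2/(2\nu)}. \tag{15}$$

The same three numbers describe the singularity

$$\det(I-sT)^{-1/2}\sim\omega(T)(1-s\nu)^{-r/2}\qquad(s\uparrow1/\nu). \tag{16}$$

By Lemma 4, $\tau_{kl}-T_{kl}$ and $\kappa_{kl}-I$ are $O(e^{-\alpha\lambda^2})$. By (9), $\|\eta_{kl}(z)\|=(1+o(1))(\|z\|-\lambda)_+$ uniformly in $z$. The function $\Phi_\lambda$ is increasing in the covariance, and $\Phi_\lambda(tT)=\sqrt t\,\Phi_{\lambda/\sqrt t}(T)$. Sandwiching $\tau_{kl}$ between multiples of $T_{kl}$ and using (15), we get

$$B_{kl}\sim B_{lk}\sim\Phi_\lambda(T_{kl}),\qquad \mathbb E\|\eta_{kl}\|^2=O(B_{kl}/\lambda). \tag{17}$$

The second estimate uses $\mathbb E(\|z\|-\lambda)_+^2=2\int_\lambda^\infty\Phi_t\,dt$.

*Step 2: the spectra identify the classes.* The number $(T_{kl})_{vv'}$ is the limiting normalized Frobenius inner product of the $(v,v')$ blocks of $\Sigma_k$ and $\Sigma_l$. We can therefore choose vectors $h_k^{vv'}=h_k^{v'v}\in\mathbb R^K$ with $(T_{kl})_{vv'}=\langle h_k^{vv'},h_l^{vv'}\rangle$. Expanding the traces, with $v_{p+1}=v_1$, gives

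$$\delta_p^{kl}:=\operatorname{tr}\big(T_{kk}^p+T_{ll}^p-2T_{kl}^p\big)=\sum_{v_1,\dots,v_p}\Big\|\bigotimes_{i=1}^ph_k^{v_iv_{i+1}}-\bigotimes_{i=1}^ph_l^{v_iv_{i+1}}\Big\|^2. \tag{18}$$

Suppose that $\delta_p^{kl}=0$ for all $p$, with $k\ne l$. The case $p=2$ gives $h_l^{vv'}=\epsilon_{vv'}h_k^{vv'}$ for some signs $\epsilon_{vv'}$. Consider the graph on the views whose edges, loops included, are the pairs with $h_k^{vv'}\ne0$. By (18), the signs multiply to one along every closed walk in this graph.

Multiplying signs along paths from a root in each component yields $s\in\{\pm1\}^V$ with $\epsilon_{vv'}=s_vs_{v'}$ on every edge. Then $\|\Sigma_l-D_s\Sigma_kD_s\|_F^2=o(d)$, contrary to the MDC. Hence some $\delta_p^{kl}$ is positive.

*Step 3: the contrast.* Let $(\nu,r)$ be the lexicographically largest of the pairs belonging to $T_{kk}$, $T_{ll}$ and $T_{kl}$. For each of these matrices, let $\omega^*$ equal its $\omega$ if it attains this pair, and zero otherwise. The three values are not all zero.

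For $0<s<1/\nu$, put $m_{kl}(s)=\det(I-sT_{kl})^{-1/2}$. The series for the logarithm gives

$$m_{kl}(s)=\sqrt{m_{kk}(s)\,m_{ll}(s)}\,\exp\Big(-\frac14\sum_{p\ge1}\frac{\delta_p^{kl}s^p}p\Big).$$

Multiply by $(1-s\nu)^{r/2}$ and let $s\uparrow1/\nu$. By (16),

$$\omega_{kl}^*=G_{kl}\sqrt{\omega_{kk}^*\omega_{ll}^*},\qquad G_{kl}=\exp\Big(-\frac14\sum_{p\ge1}\frac{\delta_p^{kl}}{p\nu^p}\Big)\in[0,1).$$

By (15) and (17), $\Gamma_{kl}/\varphi_{\nu,r}\to\omega_{kk}^*+\omega_{ll}^*-2\omega_{kl}^*>0$. This proves (a).

For homogeneous classes, $\omega_{kk}^*=\omega_{ll}^*>0$. Thus $\nu$ is the same for all pairs, and $B/B_{11}\to G$ with $G_{kk}=1$. By (18), each $\delta_p^{kl}$ is a squared Euclidean distance between features of the classes. A sufficiently long partial sum separates all the classes, so its Gaussian kernel is positive definite. The remaining factor of $G$ is a limit of Gaussian kernels, so it is positive semidefinite with unit diagonal. Their Schur product $G$ is positive definite, which proves (b).

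The functions in (c) are analytic on $(0,\infty)$, by Lemma 1 and the proof of Lemma 4. They are nonzero for all large $\lambda$. Each therefore has finitely many zeros in $[\lambda_0,\infty)$. ∎

**Proof of Proposition 1.** Replace $x_j$ by $D_sx_j$ for every $j\in\mathcal I_l$. This changes the minimum-norm solutions only by signs, so $Z$ is unchanged. After the replacement, all samples in $\mathcal I_k\cup\mathcal I_l$ have the same law. ∎

### F Proofs of the Applications

**Proof of Theorem 4.** By Theorem 1, every profile from class $k$ is $\approx$ row $k$ of $B$. Equal rows $k$ and $l$ would give $\Gamma_{kl}=0$. This proves (a).

For (b), let $\rho$ be the common value of the $\rho_l$. Put $p_l=\sum_{j\in\mathcal I_l}D_{c_j}x_j$ and $p=\sum_lp_l$. Optimality gives

$$\langle y,p_l\rangle=\lambda\sum_{j\in\mathcal I_l}\|c_j\|+\langle p,p_l\rangle.$$

In each view,

$$0\le\|y^v-p_l^v\|-\|y^v\|+\frac{\langle y^v,p_l^v\rangle}{\|y^v\|}\le\frac{\|p_l^v\|^2}{2\|y^v\|}.$$

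We have $\|y^v\|/\sqrt d\approx1$. W.o.p. also $\|p_l\|^2\le C\sum_j\|c_j\|^2$, with $C$ independent of $\lambda$. For a test sample from class $k$, Theorem 1, Theorem 3(b) and (17) now give

$$r_l\approx V-\lambda\rho B_{kl}+O(B_{kk}/\lambda).$$

For $l\ne k$, the ratio $B_{kl}/B_{kk}$ tends to $G_{kl}<1$. Hence $r_k$ is w.o.p. the unique minimum for each sufficiently large fixed $\lambda$. ∎

**Proof of Theorem 5.** Put $A=Z/N$, $\bar B=(B+B^T)/2$ and $\bar A_{ij}=\bar B_{\ell(i)\ell(j)}/N$. Let $A_K$ be the spectral truncation of $A$ to the chosen $K$ eigenpairs. Since $\bar A$ has rank at most $K$, Theorem 2(a) gives $\|A_K-\bar A\|\le2\|A-\bar A\|\approx0$.

We have the decomposition

$$A_K^2-\bar A^2=A(A_K-\bar A)+(A-\bar A)\bar A.$$

By Theorem 2(b), every row of $A$ has norm $O(N^{-1/2})$, and every row of $A-\bar A$ has class sums $\approx0$. Therefore

$$\max_i\sqrt N\,\big\|(A_K^2-\bar A^2)(i,:)\big\|\approx0.$$

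The blocks of $N\bar A^2$ converge to the entries of $\bar B\pi\bar B$, where $\pi=\operatorname{diag}(\rho_l/\sum_k\rho_k)$. Let $h$ be the difference of the $k$-th and $l$-th coordinate vectors. Then $h^T\bar Bh=\Gamma_{kl}\ne0$, so $\bar Bh\ne0$ and $h^T\bar B\pi\bar Bh>0$. Thus $\bar B\pi\bar B$ has distinct rows.

It follows that all rows of $\sqrt NA_K^2$ lie uniformly close to $K$ separated points, one for each class. The optimal $K$-means cost per row is $\approx0$. Each class contains a positive fraction of the rows, so a constant-factor solution has a center near each of these points. Assignment to the nearest center is then exact. Up to scale, these rows are isometric to the stated embedding, which proves (a).

For (b), Theorem 2(b) shows that the row sums of $A$ are uniformly close to positive class constants. The normalized matrix therefore obeys the same estimates as $A$, with $\bar B$ replaced by a matrix congruent to it. This matrix is nonsingular for $\lambda\notin\mathcal E$, and positive definite for large $\lambda$.

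Exactly $K$ eigenvalues thus stay bounded away from zero, and they are positive for large $\lambda$. Removing the eigenvalue weights changes distances by bounded factors, so the preceding argument applies. ∎

**Proof of Corollary 1.** Otherwise there is a sequence of models with $d\to\infty$ whose failure probabilities stay bounded away from zero. Pass to a subsequence satisfying (A2). Its exceptional set is countable, so $\lambda$ avoids it almost surely. Theorem 5(a) and dominated convergence give a contradiction. ∎
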